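\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Decomposition-Closed Sublattices as Minimizer Sets: A Short Proof]
{Decomposition-Closed Sublattices of Finite Distributive Lattices\\ as Minimizer Sets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of the theorem of Alkan and Yildiz that every nonempty decomposition-closed sublattice of a finite distributive lattice is the minimizer set of a modular function. The function is given by one formula. Apart from two boundary terms, its value at an element counts the comparable pairs of join-irreducibles that are separated by that element and by no member of the sublattice. It is modular, nonnegative and zero on the sublattice by inspection, and one short lemma shows that it has no other zeros. The only result quoted in the proof is Birkhoff's representation theorem.
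\end{abstract}

\maketitle

\section{Introduction}

Which subsets of a finite distributive lattice can be selected by minimizing a modular function? Alkan and Yildiz \cite{AlkanYildiz} showed that they are exactly the nonempty decomposition-closed sublattices. Necessity follows at once from the modular identity. The work lies in producing a modular function with a prescribed minimizer set.

We know of two earlier proofs. The one in \cite{AlkanYildiz} builds the function piece by piece along a maximal chain and takes four lemmas. The other is implicit in the work of Lakshmibai and Mukherjee \cite{LM}, who obtain an equivalent statement from the theory of toric varieties.

Here we write the function down directly and check it with a single lemma. The argument uses no chains, connectivity, spanning trees or induction, and no convex or algebraic geometry. Our contribution is this proof. Section~\ref{sec:closing} compares it with the earlier ones and records what it borrows.

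\section{Setup}

Throughout, $S$ is a finite lattice, and sublattices are nonempty. Call $F : S \to \mathbb{R}$ \emph{modular} when
\begin{equation}\label{eq:modular}
F(s) + F(t) = F(s \wedge t) + F(s \vee t) \qquad \text{for all } s,t \in S.
\end{equation}
Its \emph{minimizer set} is $\arg\min_{s \in S} F(s)$.

\begin{definition}\label{def:closed}
A sublattice $Q$ of $S$ is \emph{decomposition closed} if, for all $s,t \in S$,
\begin{equation}\label{eq:closed}
s \wedge t \in Q \ \text{ and } \ s \vee t \in Q \quad \Longrightarrow \quad s,t \in Q.
\end{equation}
\end{definition}

This is the definition of \cite{AlkanYildiz}, where the pair $s,t$ is called a decomposition of the interval $[s \wedge t, s \vee t]$.

\begin{proposition}[\cite{AlkanYildiz}]\label{prop:necessity}
The minimizers of a modular function on $S$ form a decomposition-closed sublattice.
\end{proposition}

\begin{proof}
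The left side of \eqref{eq:modular} equals $2\min F$ exactly when $s$ and $t$ are minimizers. The right side does so exactly when $s \wedge t$ and $s \vee t$ are minimizers.
\end{proof}

\begin{theorem}[\cite{AlkanYildiz}]\label{thm:main}
Let $S$ be a finite distributive lattice and $Q$ a decomposition-closed sublattice of $S$. Then $Q = \arg\min F$ for some modular $F : S \to \mathbb{R}$.
\end{theorem}

The function we use, given in \eqref{eq:F}, is integer valued and involves no choices. Appendix~\ref{app:example} computes it in a small case.

\section{Birkhoff Representation and Overview of Proof}

A \emph{downset} of a poset $R$ is a set $X \subseteq R$ such that $p < r$ and $r \in X$ imply $p \in X$. Birkhoff's theorem \cite{Birkhoff1937} states that every finite distributive lattice is isomorphic to the lattice of all downsets of a finite poset (its poset of join-irreducibles), with intersection as meet and union as join. We therefore take $S$ to be the lattice of downsets of a finite poset $R$. Fix a decomposition-closed sublattice $Q$, and write $q^-$ and $q^+$ for its smallest and largest members.

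A downset $X$ \emph{cuts} a pair $p < r$ of elements of $R$ if $p \in X$ and $r \notin X$. A pair $p < r$ is \emph{tied} if no member of $Q$ cuts it.

\medskip
\noindent\textit{Overview of the Proof.}
We charge a downset one unit for each tied pair that it cuts, for each element of $q^-$ that it omits, and for each of its elements outside $q^+$. The total charge is modular, and members of $Q$ pay nothing. By Lemma~\ref{lem:cut}, every other downset pays at least one unit.

\section{Lemma 1 (Cutting a Tied Pair)}

\begin{lemma}\label{lem:cut}
Every downset $X \notin Q$ with $q^- \subseteq X \subseteq q^+$ cuts a tied pair.
\end{lemma}

\begin{proof}
Let $A$ be a maximal member of $Q$ contained in $X$, and let $B$ be a minimal member of $Q$ that meets the nonempty set $X \setminus A$. Both exist because $q^- \subseteq X \subseteq q^+$. The sets
\[
Y := A \cup (B \cap X), \qquad Z := A \cup (B \setminus X)
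\]
have intersection $A \in Q$ and union $A \cup B \in Q$. Now $Y$ is a downset with $A \subsetneq Y \subseteq X$, so $Y \notin Q$ by the maximality of $A$. By \eqref{eq:closed}, $Z$ cannot be a downset.

So there are $p < r$ with $r \in Z$ and $p \notin Z$. As $A$ is a downset and $p \notin A$, we have $r \in B \setminus X$. As $B$ is a downset, $p \in B \setminus Z \subseteq X \setminus A$. Thus $X$ cuts $p < r$.

If $C \in Q$ contains $p$, then $B \cap C \in Q$ contains $p$ and so meets $X \setminus A$. The minimality of $B$ gives $B \subseteq C$, and hence $r \in C$. Thus $p < r$ is tied.
\end{proof}

\section{Global Assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a downset $X$ with indicator function $\mathbf{1}_X$, put
\begin{equation}\label{eq:F}
F(X) := \sum_{p \in q^-} \bigl(1 - \mathbf{1}_X(p)\bigr)
\;+\; \sum_{p \in R \setminus q^+} \mathbf{1}_X(p)
\;+\; \sum_{p < r \text{ tied}} \bigl(\mathbf{1}_X(p) - \mathbf{1}_X(r)\bigr).
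\end{equation}
Constants and the maps $X \mapsto \mathbf{1}_X(p)$ are modular, so $F$ is modular. Since $X$ is a downset, the three sums count the elements of $q^- \setminus X$, the elements of $X \setminus q^+$, and the tied pairs cut by $X$. If $X \in Q$, all three counts are zero. If $X \notin Q$ and the first two are zero, the third is positive by Lemma~\ref{lem:cut}. Hence $Q = \arg\min F$.
\end{proof}

\begin{remark}
Like the function of \cite{AlkanYildiz}, $F$ can be computed from any one maximal chain of $Q$, although the proof does not need this. Indeed, a pair $p<r$ cut by some $C \in Q$ is also cut by a member of the chain. Otherwise, since $p \in q^+$ and $r \notin q^-$, both $p$ and $r$ would lie in $V \setminus U$ for consecutive members $U \subsetneq V$ of the chain, and $U \cup (C \cap V) \in Q$ would lie strictly between them.
\end{remark}

\section{Closing Remarks}\label{sec:closing}

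Alkan and Yildiz \cite{AlkanYildiz} fix a maximal chain of $Q$ and proceed in four steps. They show that its difference posets are connected, and they weight each of these by means of a spanning tree. They then extend the vanishing of the resulting function from the chain to $Q$, and exclude other zeros by a descent on the length of subchains. In \eqref{eq:F}, nonnegativity and vanishing on $Q$ hold term by term, so only the exclusion of other zeros is left, and Lemma~\ref{lem:cut} does this by exhibiting a positive term. Two ingredients come from their paper. The first two sums in \eqref{eq:F} are their boundary penalties, and the pair $Y,Z$ adapts the splitting of a difference poset in their Lemma~1.

Decomposition-closed sublattices appear earlier, under the name \emph{embedded sublattices}, in the study of toric varieties; see \cite[Definition~3.9]{LM}. Lakshmibai and Mukherjee \cite[Section~4]{LM} put them in bijection with the faces of the cone of the Hibi variety of $S$. This yields Theorem~\ref{thm:main} once a supporting linear functional is read as a modular function. Their argument rests on Hibi's theorem that the binomials $x_s x_t - x_{s \wedge t}\,x_{s \vee t}$ define a normal domain \cite{Hibi1987}, and on the correspondence between torus orbits and faces. Wagner \cite{Wagner1996} had already described these orbits by contractions of the poset of join-irreducibles with a bottom and a top adjoined.

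The form of \eqref{eq:F} comes from a standard polyhedral device. The indicator vectors of downsets are the vertices of the order polytope, defined by $0 \le x_p \le 1$ and by $x_p \ge x_r$ for $p<r$. Its faces were described in terms of partitions of the poset by Geissinger \cite{Geissinger1981} and Stanley \cite{Stanley1986}; see also \cite[Section~3]{Pegel}. Our $F$ adds up the slacks of the defining inequalities that are tight on all of $Q$, which is the usual way to expose the smallest face containing a given set. That much can be done for any set of vertices. Lemma~\ref{lem:cut} supplies the remaining point: for a decomposition-closed sublattice, this face has no further vertices.

\appendix

\section{A Worked Example}\label{app:example}

For comparison we take the example of \cite{AlkanYildiz}: the sublattice $\{1,3,4,12\}$ of the lattice of divisors of $12$. Here $R = \{2,3,4\}$, ordered by divisibility, and a divisor corresponds to the set of elements of $R$ that divide it. Thus
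\[
Q = \bigl\{\emptyset,\ \{3\},\ \{2,4\},\ \{2,3,4\}\bigr\}.
\]
The only comparable pair in $R$ is $2<4$, and it is tied. The first two sums in \eqref{eq:F} are empty, so
\[
F(X) = \mathbf{1}_X(2) - \mathbf{1}_X(4).
\]
This is $0$ on $Q$ and $1$ on the two remaining downsets, $\{2\}$ and $\{2,3\}$.

For $X = \{2,3\}$, the proof of Lemma~\ref{lem:cut} selects $A = \{3\}$ and $B = \{2,4\}$, giving $Y = \{2,3\}$ and $Z = \{3,4\}$. The set $Z$ fails to be a downset because it contains $4$ but not $2$, and this produces the tied pair cut by $X$.

\begin{thebibliography}{9}

\bibitem{AlkanYildiz} A. Alkan and K. Yildiz, \emph{Decomposition-closed sublattices as minimizer sets of modular functions over distributive lattices}, arXiv preprint, August 2026.

\bibitem{Birkhoff1937} G. Birkhoff, \emph{Rings of sets}, Duke Mathematical Journal \textbf{3} (1937), no.~3, 443--454.

\bibitem{Geissinger1981} L. Geissinger, \emph{The face structure of a poset polytope}, in Proceedings of the Third Caribbean Conference on Combinatorics and Computing, University of the West Indies, Barbados, 1981.

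\bibitem{Hibi1987} T. Hibi, \emph{Distributive lattices, affine semigroup rings and algebras with straightening laws}, in Commutative Algebra and Combinatorics, Advanced Studies in Pure Mathematics 11, North-Holland, Amsterdam, 1987, 93--109.

\bibitem{LM} V. Lakshmibai and H. Mukherjee, \emph{Singular loci of Hibi toric varieties}, arXiv:0706.2686 (2007).

\bibitem{Pegel} C. Pegel, \emph{The face structure and geometry of marked order polyhedra}, arXiv:1610.01393 (2016).

\bibitem{Stanley1986} R. P. Stanley, \emph{Two poset polytopes}, Discrete \& Computational Geometry \textbf{1} (1986), 9--23.

\bibitem{Wagner1996} D. G. Wagner, \emph{Singularities of toric varieties associated with finite distributive lattices}, Journal of Algebraic Combinatorics \textbf{5} (1996), no.~2, 149--165.

\end{thebibliography}
\end{document}
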